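# Selling to an Appraiser Who Cannot Be Excluded: Exact Information Rents in Lot-by-Lot First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal must sell a divisible object of bounded common value by first-price auction, with no reserve price. One bidder has appraised the object. His appraisal is unverifiable, and he cannot be excluded. We assume that bidders are risk-neutral and do not discount, that at least two are uninformed, that uninformed bidders win ties, and that all bids are published.

We prove that selling the object in $n$ equal consecutive lots divides the appraiser's rent by exactly $n$, for every prior and in every Nash equilibrium. No voluntary mechanism for buying and publishing his information before the sale does better. In particular, buying and publishing the exact value before a single auction yields expected revenue at most the lowest possible value.

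With any number of appraisers who know independent additive components of the value, the principal's loss in every equilibrium is at most $14/n$ times the range of the value. For arbitrary information structures we find the exact revenue guarantee of the sale, whose loss is of order $1/\sqrt n$.

**Keywords:** information elicitation; common values; sequential auctions; information rent

## 1 Introduction

Suppose you are a government auctioning an oil field, and one of the bidders operates the field next door. He knows what your field is worth. The other bidders do not, so they bid cautiously, and he earns a rent at your expense. You could recover the rent by excluding him [11], but the law may not allow it.

Segal-Halevi, Alkoby, Sharbaf and Sarne [15] name this situation as the motivation for their work. They show that a principal can elicit an unverifiable value from a single agent, at little more than his cost of computing it, by sometimes selling him the object. They suggest that the government elicit the value in this way and announce it to the other bidders. Their analysis, however, treats an agent who has no stake in the announcement, whereas the neighboring firm will bid afterwards. This leaves the motivating question open:

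> *How much of the object's value can a principal recover from an appraiser whom she can neither check nor exclude?*

We answer this question for first-price sales in equal lots, with no reserve price, published bids, risk-neutral bidders and at least two uninformed bidders. Section 2 gives the full assumptions. Let $F$ be the distribution of the value $v$. In a single auction the agent's expected rent is known [8] to be

$$\Delta=\int F(z)\,(1-F(z))\,dz .$$

Our main result is that if the object is sold in $n$ equal lots, one after another, then the rent is exactly $\Delta/n$ in every Nash equilibrium. Every lot except the last sells at the prior mean, and the agent's last bid reveals the value. The principal needs no knowledge of $F$ (Section 3).

Buying the appraisal cannot improve on this. Whatever voluntary deal the principal makes with the informed agent before the sale, and whatever she then announces publicly, her loss is at least $\Delta/n$. The loss is strictly larger if the announcement is informative. For a single auction, eliciting and announcing the exact value costs her at least the entire surplus above the lowest possible value (Section 4).

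We then relax the assumptions on information (Section 5).

- If the agent must pay for his appraisal before the sale, a large enough finite number of lots removes the loss completely.
- If several agents know independent additive components of the value, the loss is $O(1/n)$ times the range of the value, however many agents there are.
- If the agents' information is arbitrary and may arrive over time, we find the worst-case revenue exactly, for every $n$ and $F$.

Repetition is known to erode an insider's rent in models with two possible values and one uninformed bidder [9, 12]. Section 6 compares our results with this and other work, and Section 7 lists open questions.

## 2 The Model

A *principal* must sell one unit of a divisible object. A share $w$ of it is worth $wv$ to every bidder. The value $v$ has a commonly known cdf $F$ with mean $\mu$. The endpoints of its support satisfy $0\le v^{\min}\le v^{\max}<\infty$. Atoms and gaps are allowed. If $v'$ is an independent copy of $v$, then $\Delta=E(v-v')^+$.

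One bidder, the *agent*, knows $v$. The others are *outsiders*, who observe only public information. There are finitely many outsiders, and at least two. All bidders are risk-neutral, have quasi-linear utilities, and do not discount. A bid is a nonnegative price per unit. Ties are broken by a fixed priority order in which outsiders come first. Bidding $0$ never loses money, so it serves as abstention.

An *equilibrium* is a Bayes–Nash equilibrium in Borel behavior strategies. We impose no refinement and no restriction on beliefs off the equilibrium path. Statements conditional on a history are meant for almost every history under the equilibrium distribution.

As in [15], the principal's *loss* is the value she gives away minus the payments she receives, in expectation. It equals $\mu$ minus her expected revenue, which is also the sum of the bidders' expected payoffs.

## 3 A Lot-by-Lot Selling Mechanism

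> **Mechanism 1.** Parameter: an integer $n\ge1$. In each round $t=1,\dots,n$:
>
> 1. The principal offers a share $w_t=1/n$, and all bidders submit sealed bids.
> 2. The highest bidder receives the share and pays $w_t$ times his bid.
> 3. All bids are published, with the bidders' names.

An early purchase exposes the agent and raises the prices he faces later. This threat turns out to confine his profit to one lot.

**Theorem 1.** *Mechanism 1 has an equilibrium, and in every equilibrium the principal's expected revenue is exactly*

$$\mu-\Delta/n .$$

*Moreover, almost surely, the first $n-1$ lots sell at unit price $\mu$, the bids for them reveal nothing about $v$, and the agent's last bid determines $v$. For $F$-almost every $z$, an agent with value $z$ has expected payoff $\frac1n\int_0^zF$.*

**Example.** Let $v$ be uniform on $[0,2M]$, so that $\mu=M$ and $\Delta=M/3$. A single auction loses a third of the expected value. Two lots lose a sixth, and ten lots lose a thirtieth.

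Let $h_t$ be the public history before round $t$. Given $h_t$, let $F_t$ be the cdf of $v$, let $m_t$ be its mean, and let $\theta_t$ be the minimum of its support. In round $t$, let $B$ be the agent's bid, $P$ the highest outsider bid, and $W=\max(B,P)$ the price. We add a subscript $t$ when needed. Let $\ell$ be the minimum of the conditional support of $P$, and put

$$\varphi(\beta)=E\big[(v-\beta)\mathbf 1\{B\le\beta\}\mid h_t\big].$$

This function is right-continuous. Given $h_t$, the outsiders' bids are independent of each other and of $(v,B)$.

The first lemma uses only the outsiders' incentives. It holds for lots of any positive sizes. It also holds for any number of agents with any information, if $B$ denotes their highest bid.

**Lemma 1.** *In every round of every equilibrium:*

1. *$\varphi(\beta)\le0$ for all $\beta\ge\ell$;*
2. *$\varphi(P)=0$ almost surely, and every outsider has expected payoff zero;*
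3. *$E[(v-\beta)\mathbf 1\{W\le\beta\}\mid h_t]\le0$ for all $\beta$. In particular, $W\ge\theta_t$ almost surely.*

*Proof.* We use backward induction on $t$. Outsiders earn zero after round $t$ in equilibrium, and after any deviation they can secure at least zero. So each outsider $j$ maximizes his payoff in round $t$ alone. Per unit, this payoff is $\kappa_j(\beta)\varphi(\beta)$, where $\kappa_j(\beta)$ is the probability that the bid $\beta$ beats the other outsiders. Call its maximum $u_j\ge0$.

Suppose that part 1 fails. By right-continuity, $\varphi(\beta)>0$ for some $\beta>\ell$. Then every $u_j$ is at least $\Pr(P<\beta)\varphi(\beta)>0$.

Take two outsiders, where 1 has priority over 2. Let $b_2$ be the bid of outsider 2, and let $\ell_1$ be the minimum of the support of outsider 1's bid. Almost every bid $\beta$ of outsider 1 satisfies $\Pr(b_2\le\beta)\ge u_1/v^{\max}$. Hence $\Pr(b_2\le\ell_1)>0$. But such bids of outsider 2 almost surely lose, which contradicts $u_2>0$. This proves part 1.

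Now $0\le\sum_ju_j=E\varphi(P)$, while $\varphi(P)\le0$ almost surely. This gives part 2. The expectation in part 3 equals $\Pr(P\le\beta)\varphi(\beta)$, which is nonpositive. For $\beta<\theta_t$, this forces $\Pr(W\le\beta)=0$. ∎

The second lemma is due to Engelbrecht-Wiggans, Milgrom and Weber [8]. We prove it under our tie-breaking rule, including for values $z$ outside the support.

**Lemma 2.** *In the last round of an equilibrium, the supremum of the per-unit payoff available to an agent with value $z\ge0$ is $\int_0^zF_n$. Given $h_n$, the agent's equilibrium bid determines $v$ almost surely.*

*Proof.* Let $K$ be the cdf of $P$. Since the agent can bid slightly above any $\beta$, the supremum is

$$\Pi(z)=\max_{\beta\ge0}\,(z-\beta)K(\beta).$$

This function is convex and 1-Lipschitz, and it is positive exactly when $z>\ell$. Since $W\ge\theta_n$, we have $\Pi(v)\le v-\theta_n$ almost surely. By continuity $\Pi(\theta_n)=0$, so $\theta_n\le\ell$.

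Types $v\le\ell$ bid at most $\ell$. Types $v>\ell$ bid in $(\ell,v)$, and their bids attain the maximum defining $\Pi(v)$.

The bid $B$ has no atom at any $\beta>\ell$. Otherwise $\varphi(\beta-)<\varphi(\beta)\le0$. By Lemma 1, $P$ then has no mass in some interval $(\beta-\eta,\beta)$, so a slightly lower bid wins equally often and is strictly better. Thus $\varphi$ is continuous on $[\ell,\infty)$ and vanishes on the support of $P$.

Take any $z>\ell$ that is not an atom of $F_n$, and let $\beta_z$ be a maximizer. It lies in the support of $P$, since otherwise it could be lowered without changing $K$. Adding the optimality inequalities of two types above $\ell$ shows that the higher type has a weakly higher value of $K$, and hence a weakly higher maximizer. Therefore

$$\{B\le\beta_z\}=\{v\le z\}\quad\text{almost surely.}\tag{1}$$

Put $\Pi_0(z)=\int_0^zF_n$. By (1), the equation $\varphi(\beta_z)=0$ gives $z-\beta_z=\Pi_0(z)/F_n(z)$. By the envelope theorem, $\Pi'(z)=K(\beta_z)$ almost everywhere. So

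$$\frac{\Pi'(z)}{\Pi(z)}=\frac1{z-\beta_z}=\frac{\Pi_0'(z)}{\Pi_0(z)}\qquad\text{for almost every }z>\ell .$$

Hence $\Pi/\Pi_0$ is constant on $(\ell,\infty)$. Both slopes tend to 1 as $z\to\infty$, so the constant is 1. By continuity both functions vanish at $\ell$, and therefore below it. In particular $v\ge\ell$ almost surely, and (1) shows that $B$ determines $v$. ∎

**Proof of Theorem 1.** Fix an equilibrium. The argument examines the lowest type who makes a given bid.

*Step 1: the lowest type gains nothing from later rounds.* Let $x=\Pr(P<B\mid h_t,B)$ be the agent's probability of winning round $t$. The posterior $F_{t+1}$ depends only on $(h_t,B)$. By Lemma 1, the price in each later round $s$ is at least $\theta_s\ge\theta_{t+1}$. So, given $(h_t,v,B)$, the agent's expected payoff from round $t$ onward is at most

$$w_t\,x\,(v-B)+(v-\theta_{t+1}).$$

Suppose that some continuation strategy at $h_t$ gives every type $z$ at least $\psi(z)$, where $\psi$ is continuous. Then the displayed quantity is almost surely at least $\psi(v)$. Otherwise the agent would gain by drawing his bid and switching to that strategy whenever the inequality fails.

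Given $(h_t,B)$, the inequality extends by continuity to the whole support of $F_{t+1}$. At its lowest point it reads

$$\psi(\theta_{t+1})\le w_t\,x\,(\theta_{t+1}-B).\tag{2}$$

*Step 2: outsiders never bid above the current mean.* Always bidding 0 gives at least $\psi=0$. Since $x>0$ whenever $B>\ell$, inequality (2) yields

$$B>\ell\ \Longrightarrow\ B\le\theta_{t+1}\le v.\tag{3}$$

Hence, for $\beta\ge\ell$,

$$m_t-\beta=\varphi(\beta)+E[(v-\beta)\mathbf 1\{B>\beta\}\mid h_t]\ge\varphi(\beta).$$

Since $\varphi(P)=0$, in every round

$$P_t\le m_t\quad\text{almost surely.}\tag{4}$$

*Step 3: before the last round, the price equals the current mean.* Let $t<n$, and suppose that $W<m_t$ with positive probability. Then there are rationals $\beta<\gamma$ such that, on a set of histories of positive probability, $\gamma<m_t$ and $\Pr(W\le\beta\mid h_t)>0$. Fix such a history.

We have $\beta\ge\ell$ and $\Pr(B\le\beta)>0$. By Lemma 1, $E[v\mid B\le\beta]\le\beta$. Also $\Pr(B>\gamma)>0$, since otherwise $\varphi(\gamma)=m_t-\gamma>0$.

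Consider the following strategy for the agent.

- In round $t$, draw a bid from the equilibrium distribution of $B$ conditional on $B\le\beta$.
- In round $t+1$, bid $m_{t+1}+\gamma-\beta$, where $m_{t+1}$ is evaluated at the resulting public history.
- Afterwards, bid 0.

The resulting history $h_{t+1}$ has its equilibrium distribution conditioned on an event of positive probability, so (4) applies to it. The agent therefore wins round $t+1$ almost surely. His expected unit price is $E[v\mid B\le\beta]+\gamma-\beta\le\gamma$. Since the two lots are equal, we may take

$$\psi(z)=\tfrac1n\big(\min(0,z-\beta)+z-\gamma\big).$$

On the event $B>\gamma$, (3) gives $\theta_{t+1}\ge B>\gamma$. Then (2) gives

$$\theta_{t+1}-\gamma\le x(\theta_{t+1}-B)\le\theta_{t+1}-B<\theta_{t+1}-\gamma,$$

a contradiction. So $W\ge m_t$ almost surely.

The bidders' total expected payoff in round $t$ is $w_t(m_t-E[W\mid h_t])\le0$. The outsiders earn zero, and by (3) the agent almost surely does not lose money. Hence $W=m_t$ almost surely, and the agent earns zero in this round.

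*Step 4: nothing is revealed early.* By Step 3 and Lemma 2, the loss is

$$\frac1nE\int F_n(1-F_n)=\frac1n\Big(\Delta-\int\operatorname{Var}F_n(z)\,dz\Big).$$

Theorem 2 below, whose proof uses only Lemmas 1 and 2, shows that the loss is at least $\Delta/n$. So $F_n=F$ almost surely, and $F_t=E[F_n\mid h_t]=F$ for all $t$. All claims about an arbitrary equilibrium now follow from Step 3 and Lemma 2.

*Step 5: existence.* Before the last round, let the agent bid 0 and the outsiders bid $\mu$. If the agent makes any other bid in these rounds, then in all later rounds the outsiders bid $v^{\max}$ and he bids 0.

Otherwise the last round is played as in [8]. Put $A(q)=\frac1q\int_0^qF^{-1}$. The agent bids $A(q)$, where $q$ is uniform on $[F(v-),F(v)]$. One outsider bids $A(q')$, where $q'$ is independent and uniform on $[0,1]$, and the others bid 0.

In this round $\varphi\le0$, with equality on the range of $A$ and below it, so the outsiders bid optimally. The agent's payoff from the bid $A(s)$, taking the largest such $s$, is at most $\int_0^s(v-F^{-1})$. The maximum over $s$ is $\int_0^vF$, and his prescribed bid attains it.

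An early deviation by an outsider earns at most zero and does not change later play. An early deviation by the agent earns at most $(v-\mu)^+/n$. By Jensen's inequality this is at most $\frac1nE[(v-v')^+\mid v]=\frac1n\int_0^vF$. ∎

For continuous $F$, an agent with value $b$ wins the last lot with probability $F(b)$, at unit price $b-\int_0^bF/F(b)$. These are the terms of Mechanism 2 of [15] with $G=F$. The sale therefore carries out that elicitation mechanism, but only when nothing else remains to be sold.

## 4 Minimizing the Principal's Loss

### 4.1 Buying the appraisal

An *appraisal mechanism* is any procedure that the principal commits to run with the agent before the sale. It may be randomized and have several rounds. It results in:

- a payment in either direction, with finite expectation;
- the transfer of a share $x\in[0,1]$ to the agent;
- a public announcement $a$, which includes $x$.

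The remaining share $1-x$ is then sold by Mechanism 1 in $n$ equal lots. The agent, knowing $v$, may decline to take part and pay nothing. We place no restriction on what the outsiders infer if he declines.

This class includes the mechanisms of [15], followed by any public announcement and the sale of whatever remains. Let $F_a$ be the cdf of $v$ given $a$.

**Theorem 2.** *For every appraisal mechanism and every equilibrium of the combined game, the principal's loss is at least*

$$\frac1n\left(\Delta+\int_{v^{\min}}^{v^{\max}}\frac{1-F(z)}{F(z)}\operatorname{Var}F_a(z)\,dz\right).$$

*In particular, the loss exceeds $\Delta/n$ unless $a$ is independent of $v$. If $a$ determines $v$, the loss is at least $(\mu-v^{\min})/n$.*

**Example.** Let $v$ be uniform on $[0,2M]$ and let $n=1$. The auction alone raises $2M/3$. Eliciting and announcing the exact value beforehand reduces expected revenue to at most zero.

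*Proof.* Fix the outsiders' strategies. Let $U(z)$ be the supremum of the payoff available to an agent with value $z\ge0$. Each strategy gives a payoff that is affine in $z$, with slope in $[0,1]$. So $U$ is convex, nondecreasing and 1-Lipschitz. It is nonnegative because the agent may decline and bid 0. Almost every type attains $U$ in equilibrium, so the loss is at least $EU(v)$.

Let $X\ge x$ be the share the agent holds just before the last round. If $x=1$, set $F_n=F_a$. A type $z$ can imitate a type $b\le z$ until the last round and then bid optimally. By Lemma 2, for $F$-almost every $b$ and all $z\ge b$,

$$U(z)-U(b)\ \ge\ \int_b^zE\Big[X+\frac{1-x}{n}F_n(r)\,\Big|\,v=b\Big]dr\ \ge\ \frac1n\int_b^zE[F_n(r)\mid v=b]\,dr .$$

Integrate over $b\le z$ with respect to $F$. Since $F_n(r)$ is the conditional probability of $\{v\le r\}$, we have $E[\mathbf 1\{v\le r\}F_n(r)]=E[F_n(r)^2]$. Fubini's theorem gives

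$$\int_{v^{\min}}^zF(r)U'(r)\,dr\ \ge\ \frac1n\int_{v^{\min}}^zE[F_n(r)^2]\,dr\qquad\text{for all }z\ge v^{\min}.$$

Both integrands are nonnegative. The inequality therefore persists when they are multiplied by any nonnegative nonincreasing weight, because such a weight is a positive mixture of indicators of initial intervals. With the weight $(1-F)/F$ we obtain

$$EU(v)\ \ge\ \int_{v^{\min}}^{v^{\max}}(1-F)U'\ \ge\ \frac1n\int_{v^{\min}}^{v^{\max}}\frac{1-F}{F}\,E[F_n^2].$$

By Jensen's inequality, $E[F_n^2]\ge E[F_a^2]=F^2+\operatorname{Var}F_a$. This proves the bound. If $a$ determines $v$, then $E[F_a^2]=F$, and the bound becomes $(\mu-v^{\min})/n$. ∎

By Theorems 1 and 2, the best equilibrium of any appraisal mechanism earns no more than every equilibrium of Mechanism 1 alone.

### 4.2 Unequal lots

Let $T=E(v-\mu)^+$, the cost threshold found in [15]. Since $(v-v')^+\le(v-\mu)^++(\mu-v')^+$, we have $\Delta\le2T$. The next bound shows that choosing unequal lots can reduce the loss by at most a factor of two.

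**Proposition 1.** *Suppose Mechanism 1 is run with fixed positive lot sizes $w_1,\dots,w_n$ summing to 1, without an appraisal mechanism. In every equilibrium the loss is at least $T\max_tw_t\ge\Delta/(2n)$.*

*Proof.* Steps 1 and 2 of the proof of Theorem 1 did not use equal sizes. By (3) and (4), a bid $B>m_t$ leads to $m_{t+1}\ge\theta_{t+1}>m_t$. So the event $\{m_{t+1}\le m_t\}$, which has positive conditional probability, involves only bids of at most $m_t$.

Let an agent with $v>\mu$ draw his bids from these events until the largest lot is offered. This keeps $m_t\le\mu$ and never makes him pay more than $\mu$ per unit. By (4), he then wins the largest lot with any bid above $\mu$. Afterwards he bids 0, and types $v\le\mu$ bid 0 throughout. ∎

## 5 Variants and Extensions

### 5.1 Costly appraisal

Suppose, as in [15], that the agent starts out uninformed. Before round 1 he secretly decides whether to compute $v$ at cost $c$.

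**Corollary 1.** *If $c>T/n$, then Mechanism 1 has an equilibrium. In every equilibrium the agent does not compute $v$, and the revenue is exactly $\mu$.*

*Proof.* Suppose he computes with probability $p>0$. His estimate of the value then has cdf $\tilde F=pF+(1-p)\mathbf 1_{[\mu,\infty)}$. By risk neutrality, Theorem 1 applies with this estimate in place of $v$.

Put $\Pi(z)=\int_0^z\tilde F$. Computing earns $E\Pi(v)/n-c$. Without computing, he can secure arbitrarily close to $\Pi(\mu)/n$. To do so, he draws his early bids from their equilibrium distribution, under which they are at most $\mu$, and bids optimally in the last round. The gain from computing is therefore at most

$$\frac{p\Delta+(1-p)T-pT}{n}-c\ \le\ \frac Tn-c<0 .$$

So $p=0$, and Theorem 1 for a constant value gives revenue $\mu$.

For existence, let the agent not compute and always bid 0. Let the outsiders bid $\mu$ until he bids anything else, and $v^{\max}$ afterwards. Computing then gains him at most $T/n<c$. ∎

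### 5.2 Several appraisers

Now let there be $k$ agents, and let $v=s_1+\dots+s_k$. The components are independent, bounded and nonnegative, and agent $i$ knows $s_i$. Competition among agents may push prices above the current mean, so the deviation in Step 3 is no longer available. The loss is nevertheless of order $1/n$ at most.

**Theorem 3.** *In this model, suppose Mechanism 1 is run with fixed positive lot sizes, the largest being $w$. In every equilibrium the loss is at most $14\,w\,(v^{\max}-v^{\min})$. The constant does not depend on $k$.*

We bound each round's loss by the information revealed and the quantity bought by low types. The total information is limited. The quantity bought by low types is limited by the agents' total rent, which gives an inequality with the loss on both sides.

**Lemma 3.** *Let $B$ and $B'$ be bids with cdfs $G$ and $G'$, and let $D<\infty$ be the Kullback–Leibler divergence of the law of $B'$ from that of $B$. Let $Y$ be independent of both. Put $W=\max(B,Y)$ and $\alpha'=\Pr(B'>Y)$. For $0<\lambda\le1/3$,*

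$$E\Big[\frac{G'(W)}{G(W)}\Big]-1\ \le\ \frac D\lambda+3.2\,\lambda\,(D+\alpha').$$

*Proof.* It suffices to treat a constant $Y=y$ and then average. Put $g=G(y)$ and $\alpha=1-g$. We use the Donsker–Varadhan inequality

$$Ef(B')\le D+\ln Ee^{f(B)}.\tag{5}$$

Define

$$f(b)=\mathbf 1\{b\le y\}+\int_{\beta>y,\ \beta\ge b}\frac{dG(\beta)}{G(\beta)}.$$

By Fubini's theorem, $Ef(B')=E[G'(W)/G(W)]$ and $Ef(B)=1$.

Write $B=G^{-1}(q)$ with $q$ uniform, and put $L=\min(\ln\frac1q,\ln\frac1g)$. We have $\int_{\beta>b}dG/G\le\ln(1/G(b))$, an atom at $b$ contributes at most 1 to the integral, and $G(B)\ge q$. Hence

$$-\mathbf 1\{B>y\}\le f(B)-1\le L .$$

Let $\chi(s)=e^s-1-s$. Then $\chi(-\lambda)\le\lambda^2/2$, and

$$E\chi(\lambda L)=\int_0^{\ln(1/g)}\lambda(e^{\lambda s}-1)e^{-s}ds\ \le\ \alpha\int_0^\infty\lambda(e^{\lambda s}-1)e^{-s}ds=\frac{\alpha\lambda^2}{1-\lambda}.$$

The inequality holds because an increasing function has a smaller average over an initial interval, and this interval has exponential measure $\alpha$. Thus

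$$Ee^{\lambda(f(B)-1)}=1+E\chi\big(\lambda(f(B)-1)\big)\le1+2\alpha\lambda^2 .$$

Applying (5) to $\lambda(f-1)$ gives $Ef(B')-1\le D/\lambda+2\lambda\alpha$. Applying (5) to $-\mathbf 1\{b>y\}$ gives $(1-1/e)\alpha\le D+\alpha'$, so $\alpha\le1.6(D+\alpha')$. ∎

**Proof of Theorem 3.** Each bid depends only on the public history, the bidder's own signal and his own randomization. By induction, given $h_t$, the pairs $(s_i,B_i)$ and the outsiders' bids are mutually independent. Part 3 of Lemma 1 then gives, whenever $\Pr(W\le\beta\mid h_t)>0$,

$$m_t-\beta\le\sum_i\big(E[s_i\mid h_t]-E[s_i\mid h_t,\,B_i\le\beta]\big).\tag{6}$$

Let $I_i$ be the interior of the convex hull of the support of $s_i$. Fix $i$ and $z\in I_i$, and put $\pi_t=\Pr(s_i\le z\mid h_t)$. Then $\pi_1\in(0,1)$.

Let $G_t$ be the cdf of $B_i$ given $h_t$, and let $G_t'$ be its cdf given also $s_i\le z$. Define

$$d_t(i,z)=\pi_t\Big(E\Big[\frac{G_t'(W)}{G_t(W)}\,\Big|\,h_t\Big]-1\Big),$$

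and read every term as zero when $\pi_t=0$. Write each difference of means in (6) as an integral of a difference of cdfs, and average over $\beta$ distributed as $W$. This gives

$$\text{loss}=\sum_tw_t\,E[m_t-W_t]\ \le\ \sum_i\int_{I_i}\sum_tw_t\,E\,d_t(i,z)\,dz.\tag{7}$$

Apply Lemma 3 with $Y$ the highest bid other than $B_i$, and call the resulting quantities $D_t$ and $\alpha_t'$. We bound their totals.

*Information.* By Bayes' rule and independence, $\pi_{t+1}=\pi_t\,(dG_t'/dG_t)(B_i)$. Hence $E[\pi_tD_t]=E[\pi_{t+1}\ln\pi_{t+1}-\pi_t\ln\pi_t]$, and

$$\sum_tE[\pi_tD_t]\le-\pi_1\ln\pi_1\le1-\pi_1 .$$

*Purchases.* Let $X_i$ be the total share that agent $i$ wins, and let $U_i(z)$ be the supremum of the payoff available to him with signal $z$. By independence, a fixed strategy gives a payoff affine in $z$, whose slope is its expected share. So $U_i$ is convex and nonnegative, and $E[X_i\mid s_i=b]$ is a subgradient at almost every type $b$. For almost every $z$, therefore,

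$$\sum_tw_tE[\pi_t\alpha_t']\le E[X_i\mathbf 1\{s_i\le z\}]\le U_i'(z).$$

Choose $\lambda=(1-\pi_1)/8$. Lemma 3 and these two bounds give

$$\sum_tw_t\,E\,d_t(i,z)\le8.4\,w+0.4\,\Pr(s_i>z)\,U_i'(z).$$

Now $\int_{I_i}\Pr(s_i>z)U_i'(z)\,dz\le EU_i(s_i)$, and the agents' expected payoffs sum to at most the loss. The lengths of the intervals $I_i$ sum to $v^{\max}-v^{\min}$. So (7) yields

$$\text{loss}\le8.4\,w\,(v^{\max}-v^{\min})+0.4\cdot\text{loss},$$

which is the claim. ∎

Theorem 3 bounds the loss in every equilibrium. We do not prove that an equilibrium always exists with several agents or with unequal lots.

### 5.3 Arbitrary information

Finally, we allow any *environment* of the following kind. There are finitely many agents, each eligible to bid in some set of rounds. They receive arbitrary, possibly correlated, signals about $v$ at arbitrary times. Public signals may also arrive between rounds. As before, at least two outsiders bid in every round and see only public information.

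Let $\gamma_n$ be the quantile function of a sum of $n$ independent standard exponential variables, and define

$$R_n(F)=\frac1n\int_0^1F^{-1}(u)\,\gamma_n(1-u)\,du .$$

**Theorem 4.** *The infimum of the expected revenue of Mechanism 1, over all such environments with value distribution $F$ and all their equilibria, is exactly $R_n(F)$. If $\sigma$ is the standard deviation of $v$, then $R_n(F)\ge\mu-\sigma/\sqrt n$.*

The lower bound uses only the outsiders' incentives, so it holds even if the agents collude among themselves.

*Proof. Lower bound.* Let $H_t$ be the cdf of $W_t$ given $h_t$. Using independent auxiliary randomness, draw $q_t$ uniformly from $[H_t(W_t-),H_t(W_t)]$. Given $h_t$ and the earlier draws, $q_t$ is uniform on $[0,1]$. So $q_1,\dots,q_n$ are independent uniform variables.

Fix $u\in(0,1)$ and let $\beta=H_t^{-1}(u)$. Averaged over the auxiliary randomness, $\mathbf 1\{q_t\le u\}$ is a convex combination of $\mathbf 1\{W_t<\beta\}$ and $\mathbf 1\{W_t\le\beta\}$. Part 3 of Lemma 1 and its left limit therefore give

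$$H_t^{-1}(u)\ge\frac1uE[v\,\mathbf 1\{q_t\le u\}\mid h_t].$$

Integrating over $u$ yields $EW_t\ge E[v\ln(1/q_t)]$.

Hence the revenue is at least $E[v\Gamma]/n$, where $\Gamma=\sum_t\ln(1/q_t)$ has quantile function $\gamma_n$. By the rearrangement inequality, this expectation is smallest when $v$ and $\Gamma$ are oppositely ordered, and it then equals $R_n(F)$. Since $\Gamma/n$ has mean 1 and variance $1/n$, the Cauchy–Schwarz inequality gives $R_n(F)\ge\mu-\sigma/\sqrt n$.

*Tightness.* Give each round $N\ge2$ agents who are eligible in that round only. Their signals are independent and uniform on $[0,1]$. Let $q_t$ be the $N$-th power of the highest signal in round $t$, so that $q_t$ is uniform. It is announced after that round. Put $\Gamma=\sum_t\ln(1/q_t)$ and

$$v=F^{-1}\big(1-\gamma_n^{-1}(\Gamma)\big).$$

Then $v$ has cdf $F$, is nondecreasing in each $q_t$, and satisfies $E[v\Gamma]/n=R_n(F)$.

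In round $t$, put

$$g(q)=E[v\mid q_1,\dots,q_{t-1},\,q_t=q],\qquad A(q)=\frac1q\int_0^qg .$$

An agent with signal $y$ bids $A(y^N)$. One outsider draws a uniform $y_0$ and bids $A(y_0^N)$, and the other outsiders bid 0. These strategies ignore past bids, so it suffices to check each round separately.

The function $\varphi$ is zero on the range of $A$ and below it, and negative above it. So the outsiders bid optimally.

Consider an agent with signal $y$, and let $Y$ be the highest signal of the other agents in his round. Writing $\vee$ for the maximum, his payoff from the bid $A(s^N)$ is

$$E\Big[\Big(g\big((y\vee Y)^N\big)-g\big((y_0\vee Y)^N\big)\Big)\mathbf 1\{y_0\vee Y\le s\}\Big].$$

The difference inside is nonnegative when $y_0\vee Y\le y$ and nonpositive otherwise. So $s=y$ is optimal. Bids outside the range of $A$ are no better.

It remains to check ties. These have positive probability only if $A$ is constant on an initial interval, where it equals $g(0+)$. Winning at this price is never harmful, so the formula at the right end of that interval is an upper bound on the payoff from a tie. Types inside the interval have maximum payoff zero and secure it. The strategies therefore form an equilibrium.

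The price is $A(q_t)$ unless $y_0$ exceeds all $N$ signals, which has probability $1/(N+1)$. Also $EA(q_t)=E[v\ln(1/q_t)]$. So the revenue is at most $R_n(F)+v^{\max}/(N+1)$. Letting $N\to\infty$ completes the proof. ∎

By the central limit theorem and the bounded second moment of $(\Gamma-n)/\sqrt n$,

$$\sqrt n\,\big(\mu-R_n(F)\big)\ \to\ \int_0^1F^{-1}(u)\,\Phi^{-1}(u)\,du,$$

where $\Phi$ is the standard normal cdf. This limit is positive unless $v$ is constant, so the order $1/\sqrt n$ is exact.

## 6 Related Work

The question studied here comes from Segal-Halevi et al. [15]. Theorem 2 does not conflict with their elicitation theorem, which concerns an agent with no later stake. It rules out the application to an auction in which that agent bids.

The auction with one informed bidder originates with Wilson [16] and was solved in general in [8]. Lemma 2 and the case $n=1$ of Theorem 1 belong to that work, as does the one-round form of the zero-profit conclusion in Lemma 1. Milgrom and Weber [14] show that the seller benefits from making the insider's information public when she has access to it. Theorem 2 shows that the conclusion reverses when she must obtain it from him. Hendricks, Porter and Tan [11] and Boone and Goeree [2] study selling procedures that can exclude a bidder.

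The closest predecessors of Theorem 1 are Engelbrecht-Wiggans and Weber [9] and Hörner and Jamison [12]. They study finitely and infinitely repeated first-price auctions, respectively. Their basic models have two possible values and one uninformed bidder. Hörner and Jamison show that the seller obtains almost the entire rent when bidders are patient. The idea that repetition hurts the insider comes from this literature. Theorem 1 treats competing outsiders and gives the exact rent for every bounded prior, every horizon and every Nash equilibrium.

Calzolari and Pavan [4] and Dworczak [7] study mechanisms followed by an aftermarket, where incentive constraints limit what can be disclosed. Dworczak's analysis centers on cutoff mechanisms. Theorem 2 concerns one particular aftermarket and places no such restriction on the mechanism.

Bergemann, Brooks and Morris [1] find the minimum revenue of a single first-price auction over all information structures. The quantity $R_1(F)$ is the many-bidder limit of their common-value bound. Our proof of Theorem 4 adapts their upward deviations and their highest-signal construction to a sequence of auctions. Du [6] and Brooks and Du [3] approach the full surplus with other auction formats as the number of bidders grows, and sums of exponential variables also appear in [3]. In Theorem 4 the number of lots grows instead, and two bidders are assumed to be uninformed.

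Square-root bounds on an informed player's gain go back to the martingale variation studied by Mertens and Zamir [13]. De Meyer [5] develops this approach for markets, including a Gaussian limit of the kind above. The telescoping of relative entropy in Theorem 3 follows a technique used by Gossner [10]. The faster rate in that theorem comes from also bounding the purchases of low types by the agents' rent.

## 7 Discussion and Future Work

In our model, a principal who cannot exclude an appraiser gains nothing by buying and publishing his appraisal. Dividing the object reduces his rent in every equilibrium, and she still learns the value at the end. Several questions remain.

**Confidential announcements and reserve prices.** Theorem 2 assumes that the agent sees everything the outsiders are told, and that the whole object is sold. It does not cover confidential reports or reserve prices that depend on the appraisal.

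**Less transparent auctions.** Theorems 1 and 3 use the publication of bids with names, and Lemma 1 uses the tie-breaking rule. We do not know whether a single agent's rent remains $O(1/n)$ in every equilibrium when only prices are published.

**Correlated appraisers.** Independent additive information gives a loss of order at most $1/n$, while arbitrary information can give $1/\sqrt n$. It is open which rate applies to a fixed group of agents with noisy estimates of the same value. Equilibrium existence with several long-lived agents and the best constant in Theorem 3 are also left open.
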